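# The Price of Adverse Selection in Adaptive Wage Setting

Claude

*Autonomous unpublished manuscript*

### Minimax Regret with Regular Labour Supply and i.i.d. Workers

**Abstract**

A monopsonist posts wages to $K$ workers, sees who accepts, and observes productivity only after hiring. It maximises profit plus $\lambda$ times workers' surplus. [Gonzalez Perez, 2023] puts the regret of this problem at $K^{2/3}$. We determine how far that rate can be improved when workers are i.i.d., labour supply is regular (the marginal cost of labour is nondecreasing), and expected productivity is nondecreasing in the reservation wage, with total increase at most $\Delta$. For all $\lambda,\Delta\in[0,1]$, the minimax regret is

$$K^{1/2}+\Delta^{1/5}K^{3/5}+\Delta^{1/3}\min\{\lambda,\Delta\}^{2/3}K^{2/3}$$

up to a factor $\mathcal O(\log^{3/2}K)$. One algorithm attains this rate without knowing $\Delta$. Revealing the supply curve to the firm removes the third term and leaves the other two. If selection is advantageous instead, and the regular supply curve has a bounded density, the same algorithm has regret $\tilde{\mathcal O}(K^{1/2})$.

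**Key Words:** Adverse Selection, Monopsony, Minimax Regret, Regular Distributions, Asymmetric Feedback

## 1 Introduction

Adverse selection lowers the payoff of a firm that knows its market [Akerlof, 1970]. This paper asks how much it adds to the cost of learning that market.

The generalised monopolist problem (GMP) of [Gonzalez Perez, 2023] is a natural setting for this question, but its known rate does not answer it. In the $K^{2/3}$ lower bound of that paper, every worker has productivity one, so there is no selection at all. The difficulty comes from a supply curve with four atoms. Textbook monopsony excludes such curves by assuming that the marginal cost of labour rises with employment. We impose this assumption and measure the difficulty that selection itself creates.

**Contribution to the Literature.** Suppose that workers are i.i.d., supply is regular, and expected productivity is nondecreasing in the reservation wage, rising by at most $\Delta$. We characterise the minimax regret up to logarithmic factors, jointly in $K$, $\Delta$ and the welfare weight $\lambda$. It has three terms.

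1. The term $K^{1/2}$ is present without any selection.
2. The term $\Delta^{1/5}K^{3/5}$ is a cost of search. Adverse selection allows many local optima, and the firm must inspect them even if it knows the supply curve.
3. The term $\Delta^{1/3}\min\{\lambda,\Delta\}^{2/3}K^{2/3}$ is a cost of comparison. To compare workers' surplus at two local optima, the firm must post the inferior wages between them.

For a fixed $\lambda>0$, each term dominates in its own range.

| Severity of adverse selection | Minimax regret, up to logarithms |
|---|---|
| $\Delta\le K^{-1/2}$ | $K^{1/2}$ |
| $K^{-1/2}\le\Delta\le K^{-1/12}$ | $\Delta^{1/5}K^{3/5}$ |
| $\Delta\ge K^{-1/12}$ | $\Delta K^{2/3}$ |

For a profit maximiser ($\lambda=0$), the second regime extends to $\Delta=1$. In this class of markets, the rate $K^{2/3}$ therefore requires both adverse selection and a concern for workers. The direction of selection also matters. With advantageous selection, regular supply and a bounded density, our algorithm has regret $\tilde{\mathcal O}(K^{1/2})$ for every $\lambda$.

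**Paper Structure.** Section 2 gives the model, and Section 3 reviews related work. Section 4 derives the shape of welfare. Section 5 contains the algorithm and the bounds, Section 6 applies them, and Section 7 concludes. The main proofs are in the Appendix.

## 2 Set-Up, Notation and Regret

**Set-Up.** Worker $i\in\{1,\dots,K\}$ has productivity $u_i$ and reservation wage $v_i$. The pairs $(u_i,v_i)$ are i.i.d. copies of $(U,V)\in[0,1]^2$, whose law is unknown. The firm posts $x_i\in[0,1]$, and welfare in that period is

$$\mathbb 1(x_i\ge v_i)\big(u_i-x_i+\lambda(x_i-v_i)\big)\in[-1,1].$$

Feedback is asymmetric: the firm sees $\mathbb 1(x_i\ge v_i)$, and sees $u_i$ only if the offer is accepted. It knows $K\ge2$ and $\lambda\in[0,1]$, and it may randomise. Define

$$F(x)=\mathbb P(V\le x),\qquad H(x)=\mathbb E[U\,\mathbb 1(V\le x)],\qquad D(x)=xF(x)-\lambda\int_0^xF(y)\,dy .$$

These are labour supply, expected output, and the wage bill net of weighted workers' surplus. Expected welfare is $S=H-D$.

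**Definition 1.** *Regular Supply.* Supply is regular if $F$ is continuous, $F(0)=0$, and $1/F$ is convex on $\{x\in[0,1]:F(x)>0\}$.

This is the supply-side version of regularity [Myerson, 1981], in the form studied by [Ewerhart, 2013]. It holds for every atomless $V$ with log-concave $F$.

**Definition 2.** *Selection.* Write $\mathbb E[U\mid V]=m(V)$ with $m:[0,1]\to[0,1]$. Selection is *adverse with severity at most $\Delta$* if $m$ can be chosen nondecreasing with $m(1)-m(0)\le\Delta$. It is *advantageous* if $m$ can be chosen nonincreasing.

Let $\mathcal F_\Delta$ be the class of laws with regular supply and adverse selection of severity at most $\Delta\in[0,1]$. Given $V$, only the mean of $U$ is restricted. The function $m$ may jump, and the density of $V$ may be unbounded. The uniform and $\mathrm{Beta}[2,1]$ designs of [Gonzalez Perez, 2023] with $V=U/2$ or $V=U^2$ belong to $\mathcal F_1$. Its independent uniform design belongs to $\mathcal F_0$.

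**Regret.** The regret of a policy and the minimax regret are

$$\mathcal R_K=K\sup_{x\in[0,1]}S(x)-\mathbb E\sum_{i=1}^KS(x_i),\qquad \mathcal R^*_K(\Delta,\lambda)=\inf_{\text{policies}}\ \sup_{\mathcal F_\Delta}\ \mathcal R_K .$$

We write

$$L=\ln(2K),\qquad \rho=\Delta\min\{\lambda,\Delta\}^2,\qquad r(K)=K^{1/2}+\Delta^{1/5}K^{3/5}+\rho^{1/3}K^{2/3}.$$

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 Literature Review

Posted pricing with an arbitrary demand curve has regret of order $K^{2/3}$, up to logarithms [Kleinberg and Leighton, 2003]. Regularity helps. [Paes Leme et al., 2023] find an $\varepsilon$-optimal price with $\tilde{\mathcal O}(\varepsilon^{-2})$ queries, and [Singla and Wang, 2024] obtain regret $\tilde{\mathcal O}(K^{1/2})$. These are the closest results to ours. They are the demand-side counterparts of the case $\Delta=\lambda=0$, and both use a single-peaked objective. Adverse selection removes that property.

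[Cesa-Bianchi et al., 2025] study welfare with an unobserved integral term and no selection. They prove a $K^{2/3}$ lower bound by hiding information in a suboptimal region, an argument that [Gonzalez Perez, 2023] adapts to the GMP. They also obtain $\tilde{\mathcal O}(K^{1/2})$ when expected welfare is concave in the action. Our third lower bound uses their idea, but under regularity the suboptimal region has to be created by selection. For $\lambda=0$, the GMP coincides with first-price bidding with unknown values and bandit feedback, studied by [Cesa-Bianchi et al., 2024].

The exponent $3/5$ is familiar from bandits with a bounded second derivative [Liu et al., 2021]. It also corresponds to the $\Omega(\varepsilon^{-5/2})$ query bound of [Paes Leme et al., 2023] for learning a regular distribution function. Our second lower bound is a bump construction of this standard kind. Upper bounds for smooth bandits do not apply here, since $S$ need not even be Lipschitz.

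Our algorithm draws on adaptive discretisation [Kleinberg et al., 2008], the centre-point device of [Agarwal et al., 2011], the relative flatness test of [Paes Leme et al., 2023], and cost-weighted stratified sampling [Cochran, 1977]. Describing selection through the value of the marginal participant follows [Einav et al., 2010]; see [Herbst, 2026] for wage contracts. We know of no earlier regret characterisation in terms of the severity of selection.

## 4 Offline and Online Adverse Selection

### 4.1 The Shape of Welfare

Call $g:[0,1]\to\mathbb R$ *$F$-convex* if, for all $x<y<z$,

$$\big(F(z)-F(y)\big)\big(g(y)-g(x)\big)\le\big(F(y)-F(x)\big)\big(g(z)-g(y)\big).\tag{1}$$

This is convexity in employment. It is preserved by sums and by adding any real multiple of $F$. As usual, $g$ is *quasi-convex* if $g(y)\le\max\{g(x),g(z)\}$ for all $x<y<z$. Put $\underline v=\max\{x:F(x)=0\}$ and $\bar v=\min\{x:F(x)=1\}$.

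**Proposition 3.** Let supply be regular.

(a) $F$ has a density $f$ that is positive on $(\underline v,\bar v)$. On that interval $dD=k\,dF$, where $k(x)=x+(1-\lambda)F(x)/f(x)$ satisfies $k(y)-k(x)\ge\lambda(y-x)$ for $x<y$.

(b) $D$ is $F$-convex, and $D-sF$ is quasi-convex for every real $s$.

(c) Under adverse selection, the conclusions of (b) also hold for $H$. Under advantageous selection, $-H$ and $-S$ are $F$-convex, and $-S$ is quasi-convex.

*Proof:* The function $t=1/F$ is convex, and it exceeds $t(\bar v)=1$ on $(\underline v,\bar v)$. It is therefore locally Lipschitz there, with right derivative $t'<0$. Hence $F$ is absolutely continuous, with $f=|t'|F^2$ on that interval.

For $x<y$ in the interval, convexity gives $t(x)\le t(y)+(y-x)|t'(x)|$ and $|t'(x)|\ge|t'(y)|$. So the marginal cost of labour $x+F/f=x+t/|t'|$ is nondecreasing. Together with

$$dD=x\,dF+(1-\lambda)F\,dx,\tag{2}$$

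this proves (a).

If $y\in(\underline v,\bar v)$, then $D(y)-D(x)\le k(y)(F(y)-F(x))$ and $D(z)-D(y)\ge k(y)(F(z)-F(y))$. These inequalities give (1). For other $y$, the left side of (1) is zero and the right side is nonnegative. Since $dH=m\,dF$, the same argument applies to $H$ when $m$ is nondecreasing and to $-H$ when $m$ is nonincreasing. In the latter case, $-S=D-H$ is a sum of $F$-convex functions.

When $F(x)<F(z)$, (1) bounds $g(y)$ by an average of $g(x)$ and $g(z)$. When $F(x)=F(z)$, $H$ is constant on $[x,z]$ and $D$ is monotone there. The quasi-convexity claims follow. $\square$

### 4.2 Selection and Discretisation

**Proposition 4.** Under regular supply and adverse selection, $S(x)\le\max\{S(a),S(b)\}+2(b-a)$ whenever $a\le x\le b$.

*Proof:* By (2), $D(x)-D(a)=a(F(x)-F(a))+\zeta(x)$ with $0\le\zeta(x)\le2(b-a)$. Up to a constant, $S$ thus equals $H-aF-\zeta$ on $[a,b]$. The function $H-aF$ is quasi-convex, and the claim follows. $\square$

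Some restriction on selection or on the density is needed. The following argument is that of [Cesa-Bianchi et al., 2024, Theorem 1], written for the GMP.

**Observation 5.** For every $\lambda$ and every policy, some law with regular supply and advantageous selection gives $\mathcal R_K\ge K/8$.

*Proof:* Divide $[1/2,5/8]$ into $3^{K+1}$ equal intervals and choose one uniformly. Let $V$ be uniform on it, with $U=1$ on its lower half and $U=0$ on its upper half. The midpoint earns at least $3/16$, while wages outside the interval's interior earn at most zero.

Feedback takes three values, so a deterministic policy uses at most $3^K$ wages over all histories. With probability at least $2/3$, none lies in the chosen interior. Averaging extends the bound to randomised policies. $\square$

The upper bounds in Theorems 3 and 4 of [Gonzalez Perez, 2023] therefore need an additional hypothesis when the benchmark ranges over all of $[0,1]$. We do not use those theorems.

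## 5 Bounds on Adaptive Adverse Selection

### 5.1 An Algorithm for Regular Supply

Output and cost are convex in employment, but the firm chooses wages, and it does not know how wages map to employment. Nor does it observe $D$, which contains an integral. The algorithm uses a three-point test for the first difficulty and a survey of the supply curve for the second.

**Cells.** Let $B$ be the power of two in $[\sqrt K,2\sqrt K)$. All posted wages lie on the grid $\{0,1/B,\dots,1\}$. A *cell* is either a single grid wage or a closed dyadic interval of length at least $2/B$. Splitting an interval gives its two halves, except that an interval of length $2/B$ splits into its three grid wages. A grid wage is *active* if it belongs to a current cell.

**The Three-Point Test.** The *test wages* of $I=[a,b]$ are $a$, $z=(a+b)/2$ and $b$. Put $\alpha=F(z)-F(a)$, $\beta=F(b)-F(z)$ and $g_s=H-sF$. Define $T(I)=\max\{T_1,T_2,T_3\}$, where

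$$\begin{aligned}
T_1&=\max\{\alpha-2\beta,\ \beta-2\alpha\},\\
T_2&=\min_{s\in[0,1]}\big[\max\{g_s(a),g_s(b)\}-g_s(z)\big],\\
T_3&=\max\{S(a),S(z),S(b)\}-\min\{S(a),S(z),S(b)\}.
\end{aligned}$$

The statistic $T_1$ checks that the middle wage is roughly central in employment, $T_2$ detects adverse selection within the cell, and $T_3$ measures visible variation in welfare. A singleton is its own test wage and is never split.

> **Algorithm 1: Survey, Split and Eliminate**
>
> **Input** $K,\lambda$. Start with the cell $[0,1]$. Halt as soon as $K$ offers have been made.
>
> **For** phases $j=0,1,2,\dots$, with $\varepsilon=\varepsilon_j=2^{-j}$:
>
> 1. **Plan.** Let $a_j$ and $b_j$ be the lowest and highest active wages, and let $\mathcal Z_j$ be the set of grid wages in $[a_j,b_j)$. For $z\in\mathcal Z_j$, set $d_j(z)=\varepsilon_{j'}$, where $j'\le j$ is the last phase at whose start $z$ was active. Set $Y_j=B^{-1}\sum_{z\in\mathcal Z_j}\sqrt{d_j(z)}$.
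>
> 2. **Commit.** If $\varepsilon<1/B$ or $\lambda^2Y_j^2L>K\varepsilon^3$, post $a_j$ in all remaining periods.
>
> 3. **Survey.** Post each $z\in\mathcal Z_j$ exactly
> $$n_j(z)=1+\Big\lfloor\frac{\lambda^2Y_jL}{B\varepsilon^2\sqrt{d_j(z)}}\Big\rfloor$$
> times, and record the acceptance frequency $\tilde F(z)$. Set $\hat\Lambda(x)=\frac\lambda B\sum_{z\in\mathcal Z_j,\,z<x}\tilde F(z)$.
>
> 4. **Split.** Examine every cell, including those created during this step. Post each test wage $x$ exactly $\lceil L/\varepsilon^2\rceil$ times, unless it has already been tested in this phase. Record the sample means $\hat F(x)$ and $\hat H(x)$, and set $\hat S(x)=\hat H(x)-x\hat F(x)+\hat\Lambda(x)$. Split an interval if the plug-in value $\hat T(I)$ exceeds $9\varepsilon$.
>
> 5. **Eliminate.** Remove every cell $I$ with $\hat S(\min I)<\max_{I'}\hat S(\min I')-213\varepsilon$.

The survey has to revisit discarded wages, because they enter the surplus integral. The weight $d_j(z)$ estimates the loss from posting $z$, so costly wages are sampled less often. Step 2 ends learning when the estimated cost of another survey exceeds what it could save.

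### 5.2 Upper Bounds on the Algorithm

**Theorem 6.** *Upper Bound under Adverse Selection.* For all $K\ge2$, all $\lambda,\Delta\in[0,1]$ and every law in $\mathcal F_\Delta$, Algorithm 1 satisfies

$$\mathcal R_K\le C\Big(L^{3/2}K^{1/2}+L^{4/5}\Delta^{1/5}K^{3/5}+L^{1/3}\rho^{1/3}K^{2/3}\Big).$$

The proof, in Appendix 8.1, rests on three facts. A small $T(I)$ certifies that welfare is nearly constant throughout $I$. Only $\tilde{\mathcal O}(1+\sqrt{\Delta/\varepsilon})$ near-optimal cells fail this test at accuracy $\varepsilon$. Finally, the valley between two near-optimal wages has depth at most about $\Delta$ and effective width at most about $\min\{1,\Delta/\lambda\}$, which bounds the cost of the survey.

**Theorem 7.** *Upper Bound under Advantageous Selection.* Let supply be regular with density at most $\bar f$, and let selection be advantageous. For every $\lambda\in[0,1]$, Algorithm 1 satisfies $\mathcal R_K\le C(L^{3/2}+\bar f)K^{1/2}$.

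The proof is also in Appendix 8.1. By Observation 5, the density bound cannot simply be dropped.

### 5.3 Lower Bounds on the GMP with Regular Supply

**Theorem 8.** *Lower Bound.* For all $K\ge2$ and $\lambda,\Delta\in[0,1]$, every policy has $\mathcal R_K\ge c\,r(K)$ for some law in $\mathcal F_\Delta$. The bound $c(K^{1/2}+\Delta^{1/5}K^{3/5})$ holds even if $V$ is uniform on an interval and the firm is told $F$.

Appendix 8.2 gives one construction for each term.

**Corollary 9.** *The Price of Adverse Selection.* For all $K\ge2$ and $\lambda,\Delta\in[0,1]$,

$$c\,r(K)\le\mathcal R^*_K(\Delta,\lambda)\le C\,L^{3/2}\,r(K).$$

*Proof:* Combine Theorems 6 and 8. $\square$

The lower bound allows the policy to depend on $\Delta$, whereas Algorithm 1 does not use it. Ignorance of the severity thus costs at most a polylogarithmic factor.

## 6 Economic Modelling and Policy Implications

### 6.1 Publishing the Supply Curve

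**Proposition 10.** If the firm is told $F$, the minimax regret over $\mathcal F_\Delta$ is $K^{1/2}+\Delta^{1/5}K^{3/5}$ up to a factor $\mathcal O(L^{3/2})$, for every $\lambda\in[0,1]$.

*Proof:* Theorem 8 gives the lower bound. For the upper bound, omit the survey, set $\hat\Lambda(x)=\lambda\int_{a_j}^xF$, and commit only when $\varepsilon<1/B$. In Appendix 8.1, the survey cost and the second reason for committing then disappear. They are the only sources of the term in $\rho$. $\square$

Perfect data on reservation wages therefore do not improve the minimax rate of a profit maximiser beyond logarithms. For fixed $\lambda,\Delta>0$, they lower the exponent from $2/3$ to $3/5$.

### 6.2 Limited Information Processing Capacity

Following [Gonzalez Perez, 2023, Section 7.2], suppose that each period's feedback reaches the firm independently with a known probability $p$.

**Proposition 11.** If $pK\ge2$, the minimax regret over $\mathcal F_\Delta$ lies between $c\,r(pK)/p$ and $CL^{3/2}r(pK)/p$.

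*Proof:* Run Algorithm 1 with horizon $K'=\lceil pK\rceil$, repeating each offer until feedback arrives. Restart after $K'$ observations. Given that a run starts, its expected regret is at most $CL^{3/2}r(K')/p$, even if it is continued beyond period $K$. The expected number of runs started is at most $1+pK/K'\le2$. The lower bound is proved at the end of Appendix 8.2. $\square$

The three terms scale as $p^{-1/2}$, $p^{-2/5}$ and $p^{-1/3}$. Each is much milder than the factor $p^{-2}$ stated for the unrestricted problem in [Gonzalez Perez, 2023, Proposition 10].

## 7 Conclusion

With i.i.d. workers and regular supply, adverse selection adds two costs to learning a wage: finding the local optima and comparing them. We have determined both up to logarithms, and one algorithm attains them without knowing the severity of selection. Our results do not cover arbitrary sequences of workers. We have not optimised the constants, and the exact logarithmic factors remain open.

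## 8 Appendix

### 8.1 Proof of the Upper Bounds for Algorithm 1

Fix a law in $\mathcal F_\Delta$; Theorem 7 is treated at the end. Let $S^*$ be the maximum of $S$ on the grid, and put $G=S^*-S$. On the grid, $0\le G\le2$. By Proposition 4,

$$\mathcal R_K\le2\sqrt K+\mathbb E\sum_iG(x_i).\tag{3}$$

We first prove three deterministic lemmas. The *oscillation* of a function on a set is its supremum minus its infimum there.

**Lemma 12.** *Three Wages Certify a Cell.* The oscillation of $S$ on $I=[a,b]$ is at most $12\,T(I)$.

*Proof:* Write $T=T(I)\ge0$ and $Q=\alpha+\beta$.

Suppose first that $Q\le4T$. By (2),

$$S(x)-S(a)=\int_a^x(m(y)-y)\,dF(y)-(1-\lambda)\int_a^xF(y)\,dy .$$

The first term has oscillation at most $Q$. The subtracted term is nondecreasing, and its value at $b$ is at most $Q+T_3$. The oscillation of $S$ is thus at most $2Q+T\le9T$.

Now suppose that $Q>4T$. Since $T_1=Q-3\min\{\alpha,\beta\}$, we have $\min\{\alpha,\beta\}\ge Q/4>0$.

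Let $g$ be $F$-convex, with oscillation at most $\tau$ on the test wages. On $I$ we have $g\le\max\{g(a),g(b)\}\le g(z)+\tau$. For $x\in[a,z)$, (1) applied to $(x,z,b)$ gives $g(x)\ge g(z)-\tau\alpha/\beta$. For $x\in(z,b]$, (1) applied to $(a,z,x)$ gives $g(x)\ge g(z)-\tau\beta/\alpha$. Both ratios are at most three, so $g$ has oscillation at most $4\tau$ on $I$.

For every $s$, the bracket defining $T_2$ is at least $(\beta g_s(a)+\alpha g_s(b))/Q-g_s(z)$, which does not depend on $s$. Equality holds at $s=(H(b)-H(a))/Q\in[0,1]$, where $g_s(a)=g_s(b)$. Hence, whenever $Q>0$,

$$T_2=\frac{\beta H(a)+\alpha H(b)}{Q}-H(z).\tag{4}$$

For this $s$, the $F$-convex function $g_s$ has oscillation $T_2\le T$ on the test wages. The $F$-convex function $D-sF=g_s-S$ has oscillation at most $2T$ on them. Their difference $S$ has oscillation at most $4T+8T$ on $I$. $\square$

**Lemma 13.** *Few Cells Fail.* Fix $\varepsilon>0$ and put $M=1258$. Among the dyadic intervals of any one length of at least $2/B$:

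(a) at most $3\log_2B+3$ have $T_1>1/B$;

(b) at most $C(1+\sqrt{\Delta/\varepsilon})$ have $\max\{T_2,T_3\}>\varepsilon$ and satisfy $G\le M\varepsilon$ at all three test wages.

*Proof of (a):* Each such interval has $F(b)>1/B$. Among those with $F(b)>2F(a)$, the value $F(b)$ at least doubles from one interval to the next. There are at most $\log_2B+1$ of them.

For the others, $F(a)\ge F(b)/2>1/(2B)$. With $t=1/F$, put

$$\gamma=t(a)-t(z)=\frac{\alpha}{F(a)F(z)},\qquad\gamma'=t(z)-t(b)=\frac{\beta}{F(z)F(b)}.$$

Convexity gives $\gamma'\le\gamma$, so $\beta\le\alpha F(b)/F(a)\le2\alpha$. The condition on $T_1$ then forces $\alpha-2\beta>1/B$. It follows that $\gamma'<\gamma/2$ and $1/B<\gamma<2B$.

By convexity again, the value of $\gamma$ on any later interval of the same length is at most the present $\gamma'$. So $\gamma$ at least halves from each of these intervals to the next, and there are at most $2\log_2B+2$ of them.

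*Proof of (b):* If $\Delta>0$, put $\tau=\sqrt{\varepsilon/\Delta}$ and

$$\chi(x)=F(x)+\frac{m(x)-m(0)}{\Delta}\in[0,2].$$

The level sets of the nondecreasing function $\lfloor\chi/\tau\rfloor$ divide $[0,1]$ into at most $1+2/\tau$ pieces. At most $2/\tau$ intervals of the given length fail to lie in one piece. For $x'\le x''$ in the same piece, the inequality of arithmetic and geometric means gives

$$\big(F(x'')-F(x')\big)\big(m(x'')-m(x')\big)\le\Delta\tau^2/4=\varepsilon/4.\tag{5}$$

If $\Delta=0$, use the single piece $[0,1]$, on which the left side of (5) is zero.

Fix a piece. Let $x'$ and $x''$ be the extreme test wages of the counted intervals inside it, and take $s=m(x')$. By (5), $g_s$ has oscillation at most $\varepsilon/4$ on $[x',x'']$. Each counted interval in the piece therefore has $T_2\le\varepsilon/4$, and so $T_3>\varepsilon$.

List the values of $D-sF=g_s-S$ at the test wages of these intervals, from left to right. They lie in a window of width $(M+1/4)\varepsilon$. By quasi-convexity they first fall and then rise, so their total variation is at most $(2M+1/2)\varepsilon$. Each counted interval contributes at least $3\varepsilon/4$. The piece thus contains at most $3M$ counted intervals. $\square$

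**Lemma 14.** *Valleys Are Shallow and Narrow.* Let $a\le b$ be grid wages with $G(a),G(b)\le\eta$, where $\eta\ge1/B$. Summing over grid wages,

$$\frac\lambda B\sum_{x\in[a,b)}\sqrt{G(x)}\le8\sqrt\eta+\sqrt\rho .$$

*Proof:* Assume $\lambda>0$, and put $\nu(x)=\min\{F(x)-F(a),F(b)-F(x)\}$.

*Depth.* We claim that on $[a,b]$,

$$G(x)\le\eta+\Delta\,\nu(x).\tag{6}$$

If $F(a)=F(b)$, then $S$ is monotone there and the claim holds. Otherwise put $\alpha=F(x)-F(a)$ and $\beta=F(b)-F(x)$. Then

$$\frac{\beta H(a)+\alpha H(b)}{\alpha+\beta}-H(x)\le\frac{\alpha\beta\,(m(1)-m(0))}{\alpha+\beta}\le\Delta\,\nu(x).$$

By $F$-convexity, $D(x)$ is at most the same weighted average of $D(a)$ and $D(b)$. This proves (6).

*Width.* Define

$$x_0=\sup\big(\{\underline v\}\cup\{y\in(\underline v,\bar v):k(y)\le m(0)\}\big),\qquad x_1=x_0+\Delta/\lambda .$$

For $y\in(\underline v,\bar v)$, Proposition 3(a) gives $m(y)-k(y)\ge\lambda(x_0-y)$ if $y<x_0$, and $k(y)-m(y)\ge\lambda(y-x_1)$ if $y>x_1$. Also, $S$ is constant below $\underline v$ and nonincreasing above $\bar v$. Integrating, for a grid wage $x\in[a,b]$,

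$$\begin{aligned}
\eta&\ge S(x)-S(a)\ge\lambda(x_0-x)\big(F(x)-F(a)\big)&&\text{if }x<x_0,\\
\eta&\ge S(x)-S(b)\ge\lambda(x-x_1)\big(F(b)-F(x)\big)&&\text{if }x>x_1.
\end{aligned}$$

Thus $\nu(x)\le\eta/(\lambda\operatorname{dist}(x,[x_0,x_1]))$ at grid wages outside $[x_0,x_1]$.

*Summation.* At most $\min\{B,B\Delta/\lambda+3\}$ grid wages in $[a,b)$ have distance less than $1/B$ from $[x_0,x_1]$. For these we use $\nu\le1$. On each side, the $n$th nearest remaining wage has distance at least $n/B$. Since $\sum_{n\le B}n^{-1/2}\le2\sqrt B$,

$$\frac1B\sum_{x\in[a,b)}\sqrt{\nu(x)}\le\min\{1,\Delta/\lambda\}+\frac3B+4\sqrt{\eta/\lambda}.$$

Multiply by $\lambda\sqrt\Delta$, and use (6) and $1/B\le\sqrt\eta$. $\square$

**Concentration.** For this step, let the algorithm run on an infinite sequence of workers until it commits. Every estimate uses fresh workers. Conditionally on the past, Hoeffding's inequality shows that each $\hat F(x)$ or $\hat H(x)$ has error above $\varepsilon$ with probability at most $2\exp(-2L)$.

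The estimate $\hat\Lambda(x)$ is exactly zero if $\lambda=0$ or $\mathcal Z_j$ is empty. Otherwise it is a sum of conditionally independent variables whose squared ranges sum to at most

$$\frac{\lambda^2}{B^2}\sum_{z\in\mathcal Z_j}\frac1{n_j(z)}\le\frac{\varepsilon^2}{BY_jL}\sum_{z\in\mathcal Z_j}\sqrt{d_j(z)}=\frac{\varepsilon^2}L .$$

The same tail bound therefore holds around its mean. Since $F$ is monotone, that mean is within $1/B\le\varepsilon$ of $\lambda\int_{a_j}^xF$.

There are at most $3(B+1)(\log_2B+1)\le24K$ estimates. All are within $\varepsilon$ of their means except with probability $12/K$, and the exceptional event adds at most $24$ to (3). We work outside it from now on.

In each phase, $\hat S$ is then within $4\varepsilon$ of $S-\lambda\int_0^{a_j}F$ at every tested wage. The errors in $\hat T_1,\hat T_2,\hat T_3$ are at most $6\varepsilon,4\varepsilon,8\varepsilon$ respectively. A split interval thus has $T>\varepsilon$. An unsplit interval has $T\le17\varepsilon$, so $S$ has oscillation at most $204\varepsilon$ on it by Lemma 12.

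**Elimination.** A wage in a removed cell has

$$G>(213-8-204)\varepsilon=\varepsilon .$$

An optimal grid wage therefore stays active. Comparing a surviving cell with one that contains this wage gives, throughout the surviving cell,

$$G\le(204+213+8+204)\varepsilon_j=M\varepsilon_{j+1}.$$

Hence every wage active at the start of phase $j$ has $G\le M\varepsilon_j$; for $j=0$ this is trivial. The definition of $d_j$ now gives

$$G(z)/M\le d_j(z)\le\max\{G(z),\varepsilon_j\}.\tag{7}$$

Whenever $\varepsilon_j\ge1/B$, the right inequality and Lemma 14 with $\eta=M\varepsilon_j$ yield

$$\lambda^2Y_j^2\le C(\varepsilon_j+\rho).\tag{8}$$

We sum over phases using the following bound, valid for $A\ge0$ and $\vartheta\ge1$:

$$\sum_{j\ge0}\min\{K\varepsilon_j,A\varepsilon_j^{-\vartheta}\}\le4A^{1/(1+\vartheta)}K^{\vartheta/(1+\vartheta)}.\tag{9}$$

It follows by summing a geometric series on each side of the point where the two arguments are equal.

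**Cost of Splitting.** There are $\log_2B\le CL$ interval lengths, and each interval is split at most once. An interval split in a phase $j'\le j$ either has $T_1>1/B$ or is counted by Lemma 13(b) with $\varepsilon=\varepsilon_{j'}$. The number of splits up to the end of phase $j$ is thus at most

$$CL^2+CL\sum_{j'\le j}\big(1+\sqrt{\Delta/\varepsilon_{j'}}\big)\le C\big(L^2+L\sqrt{\Delta/\varepsilon_j}\big).$$

The same bound, with a larger $C$, holds for the number of wages tested in phase $j$. Each is posted at most $2L/\varepsilon_j^2$ times and has $G\le M\varepsilon_j$. At most $K$ of these offers are actually made. Step 4 of phase $j$ therefore adds at most

$$C\min\big\{K\varepsilon_j,\ L^3\varepsilon_j^{-1}+L^2\Delta^{1/2}\varepsilon_j^{-3/2}\big\}$$

to $\sum_iG(x_i)$. By (9), the total is at most $C(L^{3/2}K^{1/2}+L^{4/5}\Delta^{1/5}K^{3/5})$.

**Cost of Surveys.** By the left inequality in (7),

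$$\sum_{z\in\mathcal Z_j}n_j(z)G(z)\le2B+M\lambda^2Y_j^2L\,\varepsilon_j^{-2}.$$

A survey takes place only if the algorithm has not committed. By Step 2 and (8), the last term is then at most $C\min\{K\varepsilon_j,\ L\varepsilon_j^{-1}+L\rho\,\varepsilon_j^{-2}\}$. There are at most $CL$ surveys, so (9) bounds their total cost by $C(LK^{1/2}+(L\rho)^{1/3}K^{2/3})$.

**Cost of Committing.** Committing in phase $j$ costs at most $MK\varepsilon_j$. Either $\varepsilon_j<1/B$, or (8) gives $K\varepsilon_j^3<CL(\varepsilon_j+\rho)$. In both cases,

$$K\varepsilon_j\le C\big((LK)^{1/2}+(L\rho)^{1/3}K^{2/3}\big).$$

Adding the three costs in (3) proves Theorem 6. $\square$

**Advantageous Selection.** Adverse selection was used only in (3) and Lemmas 12, 13(b) and 14. Under the hypotheses of Theorem 7, replace those steps as follows.

- If $a$ is the largest grid wage not exceeding $x$, then $S(x)-S(a)\le H(x)-H(a)\le\bar f/B$. So (3) holds with $\bar f\sqrt K$ in place of $2\sqrt K$.
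- The first case of Lemma 12 is unchanged. In the second, $-S$ is $F$-convex, so its oscillation is at most $4T_3$.
- We have $T_2\le0$, by (4) and the $F$-convexity of $-H$ when $Q>0$, and trivially when $Q=0$. The total variation argument, applied to the quasi-convex function $-S$, bounds the count in Lemma 13(b) by $2M$.
- Quasi-convexity gives $G\le\eta$ throughout $[a,b]$ in Lemma 14.

The three lemmas thus hold with $\Delta$ and $\rho$ replaced by zero. The remaining steps prove Theorem 7. $\square$

### 8.2 Proof of the Lower Bounds

**A Common Parameterisation.** Draw a rank $q$ uniformly from $[0,1]$. Set $V=w(q)$, where $w:[0,1]\to[0,1]$ is continuous and strictly increasing. Given $q$, let $U$ be Bernoulli with mean $\mu(q)$. Write $\Psi(q)=qw(q)$ for the wage bill.

If $\Psi$ is convex, then $t\mapsto w(1/t)=t\,\Psi(1/t)$ is convex and strictly decreasing on $[1,\infty)$. Its inverse $1/F$ is convex and decreasing, and it stays convex when continued by the constant one. Supply is then regular. If, in addition, $\mu$ is nondecreasing with total increase at most $\Delta$, the law belongs to $\mathcal F_\Delta$, with $m=\mu\circ F$.

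Welfare at the wage $w(q)$ is

$$s(q)=\int_0^q\big(\mu(y)-\kappa(y)\big)\,dy,\qquad\text{where }\kappa=(1-\lambda)\Psi'+\lambda w.\tag{10}$$

Every wage satisfies $S(x)\le s(F(x))$, and $\sup S=\max s$.

A wage with $F(x)=q$ has three possible outcomes: rejection, a hire with $U=1$, and a hire with $U=0$. Their probabilities are

$$1-q,\qquad h(q)=\int_0^q\mu,\qquad q-h(q).\tag{11}$$

For two laws, let $\mathrm{kl}(x)$ be the relative entropy between their outcome distributions $\pi$ and $\pi'$ at wage $x$. We use the bound $\mathrm{kl}(x)\le\sum_o(\pi_o-\pi'_o)^2/\pi'_o$. The chain rule and Pinsker's inequality [Lattimore and Szepesvári, 2020, Chapters 14–15] give, for every policy and every statistic $Z\in[0,K]$ of its history,

$$|\mathbb EZ-\mathbb E'Z|\le K\sqrt{\mathrm{KL}/2},\qquad\text{where }\mathrm{KL}=\mathbb E\sum_i\mathrm{kl}(x_i).\tag{12}$$

Let $\varphi(y)=\sin^2(\pi y)$ on $[0,1]$, and $\varphi=0$ elsewhere. This function is continuously differentiable, and $\varphi'$ is $20$-Lipschitz. It suffices to prove a lower bound for each term of $r(K)$ separately.

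**The First Term.** Put $\varepsilon=1/(32\sqrt K)$, $w(q)=1/2+\varepsilon q$ and $\mu^\pm=1/2\pm4\varepsilon$. Both laws lie in $\mathcal F_0\subseteq\mathcal F_\Delta$. They satisfy

$$S^\pm(x)\le\pm4\varepsilon F(x),\qquad S^-(0)=0,\qquad S^+(1/2+\varepsilon)\ge3\varepsilon .$$

Also, $\mathrm{kl}(x)\le64\varepsilon^2/(\mu^+\mu^-)\le512\varepsilon^2$, so $\mathrm{KL}\le1/2$. Applying (12) to $Z=\sum_iF(x_i)$ gives

$$\mathcal R^+_K+\mathcal R^-_K\ge3\varepsilon K-4\varepsilon(\mathbb E^+Z-\mathbb E^-Z)\ge\varepsilon K=\sqrt K/32 .$$

**The Second Term.** If $\Delta^2K<1$, this term is smaller than the first. Otherwise put

$$\ell=\Delta/8,\qquad w(q)=\tfrac14+\ell q,\qquad N=\lceil2(\Delta^2K)^{1/5}\rceil,\qquad\xi=\frac{\ell}{80N^2}.$$

Then $\kappa(q)=1/4+(2-\lambda)\ell q\in[1/4,1/2]$. For $n=1,\dots,N$, let $\varphi_n(q)=\varphi(2Nq-N-n+1)$. The sets $I_n=\{\varphi_n>0\}$ are disjoint subintervals of $(1/2,1)$. Define

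$$\mu_0=\kappa,\qquad\mu_n=\kappa+\xi\varphi_n' .$$

The perturbation $\xi\varphi_n'$ is $\ell$-Lipschitz and vanishes at $0$ and $1$. Each $\mu_n$ is therefore nondecreasing, with the same end values as $\kappa$. All these laws lie in $\mathcal F_\Delta$, and (10) gives $s_n=\xi\varphi_n$.

By (11), laws $0$ and $n$ give the same feedback unless $q=F(x)\in I_n$. In that case,

$$\mathrm{kl}(x)\le\xi^2\Big(\frac1{h_n(q)}+\frac1{q-h_n(q)}\Big)\le12\xi^2 .$$

Let $Z_n$ count the periods with $F(x_i)\in I_n$. Some $n$ has $\mathbb E_0Z_n\le K/N\le K/2$. For this $n$,

$$\mathrm{KL}\le\frac{12\xi^2K}N=\frac{12\Delta^2K}{640^2N^5}\le\frac18 .$$

By (12), $\mathbb E_nZ_n\le3K/4$. Under law $n$, every other period loses at least $\xi$. Since $N\le3(\Delta^2K)^{1/5}$,

$$\mathcal R_K\ge\xi K/4\ge c\,\Delta^{1/5}K^{3/5}.$$

Within each of the first two constructions, all laws share one uniform supply curve. This proves the last sentence of Theorem 8.

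**The Third Term.** Assume $\lambda,\Delta>0$, and put $\sigma=\max\{\lambda,\Delta\}$. Then $\rho^{1/3}K^{2/3}=\Delta(\lambda K/\sigma)^{2/3}$. If $K\lambda\sigma^2<1$, we have $\rho\le\sigma\sqrt\lambda<K^{-1/2}$, and this term is smaller than the first. Otherwise put

$$\ell=\frac{\Delta}{16\sigma}\le\frac1{16},\qquad\theta=\frac{\ell\sigma}{80}=\frac{\Delta}{1280},\qquad\delta=\frac1{320}\Big(\frac{\sigma}{\lambda K}\Big)^{1/3}\le\frac{\sigma}{320}.$$

In particular, $\ell\delta\le\theta/4$.

*Supply.* For $\omega\in\{-1,0,1\}$, define

$$\Psi^\omega(q)=\frac q4+\ell\Big[(2q-1)_++\sigma q^2+\omega\delta\,\varphi(4q-\tfrac52)\Big],\qquad w^\omega(q)=\frac{\Psi^\omega(q)}q,$$

with $w^\omega(0)=1/4$. Since $320\delta\le\sigma$, the function $\sigma q^2+\omega\delta\varphi(4q-5/2)$ is strictly convex. It vanishes at zero, so its ratio to $q$ is strictly increasing. Thus $\Psi^\omega$ is convex, and $w^\omega$ is continuous and strictly increasing, with values in $[1/4,3/8]$. On $[1/2,1]$, the term $\ell(2-1/q)$ gives $w^\omega$ a slope of at least $\ell$.

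*Productivity.* Let $\kappa^0$ be the function in (10) for $\omega=0$, taken right-continuous at $1/2$. It is nondecreasing, with values in $[1/4,1/2]$. On $[1/2,1]$ its slope is at least $\ell\sigma$, and its total increase there is

$$(1-\lambda)\ell\sigma+\lambda\ell(1+\sigma/2)\le2\ell\sigma\le\Delta .$$

For all three values of $\omega$, use

$$\mu(q)=\kappa^0(\max\{q,\tfrac12\})-\theta\,\frac d{dq}\varphi(2q-1).$$

The subtracted term has Lipschitz constant at most $80\theta=\ell\sigma$, and it vanishes on $[0,1/2]$ and at $1$. Hence $\mu$ is nondecreasing from $\kappa^0(1/2)$ to $\kappa^0(1)$. All three laws lie in $\mathcal F_\Delta$.

*Welfare.* By (10), $s^0$ is nondecreasing on $[0,1/2]$. With $\bar s=s^0(1/2)$, it equals $\bar s-\theta\varphi(2q-1)$ on $[1/2,1]$. It thus has equal maxima at $q=1/2$ and $q=1$. Moreover,

$$s^\omega(q)-s^0(q)=-\omega\ell\delta\Big[(1-\lambda)\varphi(4q-\tfrac52)+\lambda\int_0^q\frac{\varphi(4y-\frac52)}y\,dy\Big].$$

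The bump $\varphi(4y-5/2)$ is supported on $[5/8,7/8]$, and the full integral above lies in $[1/8,1/5]$. The difference $s^\omega-s^0$ is therefore:

- zero for $q\le5/8$;
- at most $\theta/4$ in absolute value everywhere;
- equal to $-\omega\xi$ for $q\ge7/8$, for a number $\xi\ge\lambda\ell\delta/8$.

Let $W=(w^0(5/8),w^0(7/8))$. Since $\varphi(2q-1)\ge1/2$ on $[5/8,7/8]$, wages in $W$ earn at most $\bar s-\theta/4$ under both signs. The optimum is at least $\bar s$ for $\omega=1$, and at least $\bar s+\xi$ for $\omega=-1$.

Let $Z_W$ count the offers in $W$, and let $Z_\uparrow$ count those at or above its upper end. Then

$$\mathcal R^+_K\ge\frac\theta4\,\mathbb E^+Z_W+\xi\,\mathbb E^+Z_\uparrow,\qquad\mathcal R^-_K\ge\xi\,(K-\mathbb E^-Z_\uparrow).\tag{13}$$

*Information.* Outside $W$, the two supply curves agree. Since $\mu$ is common to both laws, so does the feedback.

We have $|w^+-w^-|\le4\ell\delta$, and both slopes are at least $\ell$ on $[1/2,1]$. Hence $|F^+-F^-|\le4\delta$ on $W$. For $q\in[5/8,7/8]$, each probability in (11) is at least $1/8$ and is $1$-Lipschitz in $q$. It follows that

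$$\mathrm{KL}\le384\,\delta^2\,\mathbb E^+Z_W .$$

If $\mathbb E^+Z_W\ge1/(768\delta^2)$, then (13) gives $\mathcal R^+_K\ge\theta/(3072\delta^2)$. Otherwise $\mathrm{KL}\le1/2$, and (12) and (13) give $\mathcal R^+_K+\mathcal R^-_K\ge\xi K/2$. Both $\theta/\delta^2$ and $\xi K$ are at least $c\,\Delta(\lambda K/\sigma)^{2/3}$. This proves Theorem 8. $\square$

**Lower Bound in Proposition 11.** When feedback arrives with probability $p$, each $\mathrm{kl}(x)$ is multiplied by $p$. Use $pK$ in place of $K$ in the definitions of $\varepsilon$, $N$ and $\delta$, and in the two case distinctions.

The first two constructions keep their bounds on $\mathrm{KL}$, and give regret at least $\varepsilon K/2$ and $\xi K/4$ respectively. In the third, the threshold for $\mathbb E^+Z_W$ becomes $1/(768p\delta^2)$, which gives regret at least $c\min\{\theta/(p\delta^2),\xi K\}$. Up to constants, these are the three terms of $r(pK)/p$. $\square$
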